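# Windowed Backoff without the Wait

Claude

*Autonomous unpublished manuscript*

### A log\* Barrier under Batched Arrivals

**Abstract.** In the standard analysis of windowed backoff, a packet that collides waits until its contention window ends. The retransmission rule of IEEE 802.11 has no such wait: a new counter is drawn at once. We study this rule on a slotted collision channel, for one batch of $n$ packets and an arbitrary fixed sequence of window sizes that does not depend on $n$.

With the wait, sawtooth backoff has linear makespan. Without it, we prove that no window sequence does. For infinitely many $n$, every sequence needs $\Omega(n(\log^* n)^{1/3})$ slots with constant probability. The bound rises to $\Omega(n\log^* n)$ if the windows are eventually at least $\ln^3$ of their running total. The latter bound is tight: we give such a sequence that uses $O(n\log^* n)$ slots and $O(n)$ collisions with high probability.

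The known algorithms lose more. Without the wait, sawtooth backoff incurs $\Omega(n\log n/\log\log n)$ collisions, and uncapped binary exponential backoff needs $n2^{\Omega(\sqrt{\log n})}$ slots.

## 1 Introduction

Backoff on a single batch of $n$ packets is usually regarded as well understood. Binary exponential backoff (BEB) takes $\Theta(n\log n)$ slots [3]. Sawtooth backoff (STB) [11, 13] and its truncated variant (TSTB) [4] take $O(n)$ slots, which is optimal.

Anderton, Chakraborty and Young [2] tested these algorithms inside IEEE 802.11g and found that BEB had the best execution time. They traced this to the cost of collisions and proposed a model that charges for it. They then asked for the best tradeoff between collisions and slots, and for algorithms that attain it. In their model, STB still has both $O(n)$ slots and $O(n)$ collisions.

Their paper also displays a second difference between theory and WiFi. In their pseudocode, a packet that collides waits for its window to end. In their description of 802.11, it draws a new counter and starts counting down. This raises the following question: *what can any choice of contention windows achieve when packets do not wait?*

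### 1.1 The Model

We keep assumptions A0, A1 and A2\* of [2]. Time is slotted, a lone transmission succeeds, and simultaneous transmissions collide at a cost of $D$ slots. A packet leaves when it succeeds.

An algorithm is a fixed **window sequence** $w_1,w_2,\dots$ of positive integers, independent of $n$. Put $L_k=w_1+\dots+w_k$. Each packet has independent **counters** $U_k$, uniform on $\{1,\dots,w_k\}$. It makes attempt $k$ if all its earlier attempts collided. The analyses in [2, 3] use one more assumption.

- **A3 (waiting).** Attempt $k$ takes place in slot $L_{k-1}+U_k$.

We replace it with the following.

- **A3\* (no waiting).** Attempt $k$ takes place in slot $S_k=U_1+\dots+U_k$.

Every slot, busy or idle, advances all counters by one, as in Bianchi's model of 802.11 [5]. There is no maximum window and no retry limit.

The **makespan** $\mathcal W$ is the slot of the last success, and $\mathcal C$ is the number of slots with a collision. The **execution time** is $\mathcal T=\mathcal W+D\,\mathcal C$. "With high probability" (w.h.p.) means with probability $1-n^{-\omega(1)}$.

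### 1.2 Our Main Message

Linear makespan depends on the wait. Call a sequence **wide** if $w_k\ge\ln^3L_k$ for all large $k$. Every algorithm studied in [2] other than STB is wide. All three theorems below assume A3\*.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) For every window sequence, $\Pr[\mathcal W>cn(\log^*n)^{1/3}]\ge1/3$ for infinitely many $n$.*

*(b) For every wide window sequence, $\Pr[\mathcal W>cn\log^*n]\ge1/3$ for infinitely many $n$.*

**Theorem 2.** *There is a wide window sequence, Staircase-Backoff, for which $\mathcal W=O(n\log^*n)$ and $\mathcal C=O(n)$ w.h.p.*

Every sequence incurs $\Omega(n)$ collisions for infinitely many $n$ (Lemma 5). Hence the execution time $O(n\log^*n+nD)$ of Staircase-Backoff has the optimal order among wide sequences if $D\le\log^*n$, and among all sequences if $D\ge\log^*n$. The algorithm does not need to know $D$.

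**Theorem 3.** *W.h.p., STB has $\mathcal C=\Omega(n\log n/\log\log n)$ and TSTB has $\mathcal C=\Omega(n\log\log n/\log\log\log n)$. With probability $1-o(1)$, BEB has $\mathcal W\ge n2^{\sqrt{\lg n}/5}$.*

| Algorithm | Makespan under A3 (known) | Makespan under A3\* (this paper) |
|---|---|---|
| BEB | $\Theta(n\log n)$ | $n2^{\Omega(\sqrt{\log n})}$ |
| STB | $\Theta(n)$ | $\Omega(n\log n/\log\log n)$ |
| TSTB | $\Theta(n)$ | $\Omega(n\log\log n/\log\log\log n)$ |
| Best wide sequence | $\Theta(n)$ | $\Theta(n\log^*n)$ |
| Best sequence | $\Theta(n)$ | $\Omega(n(\log^*n)^{1/3})$ and $O(n\log^*n)$ |

*Table 1. The lower bounds in the last two rows hold for infinitely many $n$.*

## 2 Overview and Preliminaries

To finish its last packets quickly, an algorithm needs a *burst* of many small windows. Under A3, all packets run the burst together. Under A3\*, a preceding large window spreads them out, so they enter the burst in a steady stream.

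This stream can sustain a jam. While the channel is jammed, each packet makes every attempt in the burst, and those attempts keep the channel jammed. Even the rare packets that drew small counters can cause this.

Staircase-Backoff holds these early packets back. A stair of $m$ windows lets only a $2^{-\Omega(m)}$ fraction through early, so the next stair may have $2^m$ windows. About $\log^*n$ stairs lead to a full burst. The lower bound shows that a fast algorithm must omit a stair, and that early packets then spread the jam.

**Terminology.** A packet's **schedule** $S_0=0,S_1,S_2,\dots$ is defined whether or not it succeeds. The schedule is **in window $k$** at slot $t$ if $S_{k-1}<t\le S_k$. A packet is **alive** at $t$ if it has not succeeded before $t$. It **enters** window $k$ when attempt $k-1$ collides.

Given the history before $t$, alive packets transmit independently. One in window $k$ does so with probability at least $1/w_k$. The sum of these probabilities is the **contention** $\mu_t$.

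**Fact 1.** *Let finitely many variables $X_i\in[0,\beta]$ be revealed in order, and let $A=\sum_i E[X_i\mid\text{past}]$. Each of the events $\sum X_i>2A+z$ and $\sum X_i<A/2-z$ has probability at most $e^{-z/\beta}$.*

This follows from Markov's inequality and the bounds $Ee^{X}\le e^{2EX}$ and $Ee^{-X}\le e^{-EX/2}$ for $X\in[0,1]$. Since $A$ may be random, we can take a union bound over such events first and argue by induction afterwards.

**Fact 2** (bounded differences [10]). *Suppose a function of $m$ independent variables changes by at most $d$ when one variable changes. It deviates from its mean by more than $z$ with probability at most $2e^{-2z^2/(md^2)}$.*

**Fact 3.** *Given the history, slot $t$ is a success with probability at most $2e^{-\mu_t/2}$, and is collision-free with probability at most $3e^{-\mu_t/2}$. Put $\theta(\mu)=5e^{-\mu/2}$. In a fixed set of at most $m$ slots, those with $\mu_t\ge\mu$ contain at most $\theta(\mu)m$ successes, except with probability $e^{-\theta(\mu)m/5}$.*

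Indeed, a success has probability at most $\mu_te^{1-\mu_t}$ and an empty slot at most $e^{-\mu_t}$. The last claim follows from Fact 1.

**Fact 4.** *A sum $X$ of independent counters is symmetric and unimodal. If its standard deviation is $s\ge2$, then every integer within $s/2$ of $EX$ has probability at least $1/(64s)$.*

*Proof.* Convolution preserves symmetry and log-concavity. The fourth central moment of $X$ is at most $3s^4$. By the Paley–Zygmund and Chebyshev inequalities, $\Pr[s/2\le|X-EX|\le4s]\ge3/16-1/16=1/8$. This range has at most $8s$ integers, so one of them has probability at least $1/(64s)$. Now use unimodality. ∎

## 3 A New Backoff Algorithm

> **Staircase-Backoff**
>
> Begin with one window of size $2^{11}$. Then append epochs forever. To form an epoch, let $t$ be the total size of all earlier windows, and let $q=\lceil\lg^2t\rceil$.
>
> - Put $m_1=100$ and $m_{s+1}=\min\{2^{m_s},q\}$. Stop at the index $H$ at which the value $q$ occurs for the second time.
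> - Append an **opening window** of size $Ht$.
> - For $s=1,\dots,H$, append **stair** $s$, which consists of $m_s$ windows of size $\lceil100t/m_s\rceil$.

Here $H=O(\log^*t)$, and the next value of $t$ is at most $103Ht$. Stair windows have sizes between $100t/q$ and $t$, so the sequence is wide.

Fix a large $n$, and take the first epoch whose opening window has size $w\ge10^5n$. Then $t=O(n)$, $t=n^{1-o(1)}$, and the epoch ends by slot $103w=O(n\log^*n)$.

Renumber the windows of this epoch as $v_0=w,v_1,\dots,v_B$, where $B=O(q)$, and renumber attempts and counters to match. In the analysis we withdraw any packet that fails attempt $B$. We will show that w.h.p. there is none.

Cut the slots after $t$ into **frames** of $\lambda=\lfloor t^{1/3}\rfloor$ slots. At the start of a frame, an alive packet is **due** if its next attempt lies in the frame. It is **mobile** if, in addition, its current window extends to the end of the frame. A frame is **calm** if at most $\lambda/100$ packets are due.

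Attempt $j\ge1$ is **regular** if $\lambda<U_j\le v_j-\lambda$. Every regular attempt made in a frame is the next attempt of a mobile packet.

**Lemma 1.** *Condition on the history before a calm frame and on its set of due packets. The next attempt of a mobile packet collides with probability at most $1/50$. Among any $m$ given mobile packets, w.h.p. at most $m/50+\lambda^{0.6}$ next attempts collide.*

*Proof.* The remaining schedules of the due packets are independent, and the next attempt of a mobile packet is uniform in the frame. Since every window exceeds $2\lambda$, each due packet has at most two scheduled attempts in the frame in expectation.

So the next attempt of a mobile packet meets a scheduled attempt of another due packet with probability at most $1/50$. A collision requires such a meeting. Changing one schedule changes the number of mobile packets with a meeting by at most $B+2$, and Fact 2 applies. ∎

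Let $\pi_j=\Pr[U_1+\dots+U_j\le3t]$, so that $\pi_0=\pi_1=1$. The counters of a stair with $m$ windows sum to at most $3t$ with probability at most
$$\binom{3t}{m}\Big(\frac m{100t}\Big)^m\le\Big(\frac{3e}{100}\Big)^m\le8^{-m}.\tag{1}$$
Hence $\sum_j\pi_j\le101+\sum_s2^{m_s}8^{-m_s}\le102$. Define
$$b_j=\frac{2n\lambda}{w}\sum_{i\le j}\pi_i2^{i-j}+\lambda^{2/3}.$$
Then $b_j\ge b_{j-1}/2$, and
$$\sum_jb_j\le408\,n\lambda/w+(B+1)\lambda^{2/3}\le\lambda/100.\tag{2}$$

**Lemma 2.** *W.h.p., for every frame and every $j$, at most $b_j$ packets make attempt $j$ in that frame. In particular, every frame is calm.*

*Proof.* Condition on all counters of a packet except $U_0$. This shows that its attempt $j$ is scheduled in a given frame with probability at most $\lambda/w$. If the frame starts by slot $2t$, the probability is at most $\pi_j\lambda/w$. By Fact 1, the claim holds w.h.p. for $j\le1$, and for all frames that start by slot $2t$.

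Similarly, the expected number of irregular attempts $j\ge1$ scheduled in a frame is at most $n(\lambda/w)(2\lambda/v_j)=o(1)$. W.h.p. there are at most $\sqrt\lambda$.

Now take $j\ge2$ and a frame $F$ that starts after slot $2t$, and assume the claim for earlier frames. These frames are calm by (2). By Lemma 1, the number of colliding attempts $j-1$ in each of them is at most
$$b_{j-1}/50+\lambda^{0.6}+\sqrt\lambda\le b_{j-1}/40.$$

Since $v_j\le t$, a regular attempt $j$ in $F$ follows such a collision in one of at most $2v_j/\lambda$ earlier frames. Each colliding packet picks a slot in $F$ with probability at most $\lambda/v_j$. By Fact 1, $F$ contains at most $b_{j-1}/10+\sqrt\lambda$ regular attempts $j$. Adding the irregular ones gives at most $b_j$. ∎

*Proof of Theorem 2.* Fix a packet. Apply (1) to the penultimate stair: except with probability $8^{-q}$, all $q$ attempts of the last stair are scheduled after slot $t$. At least half of them are regular, except with probability $2^q(2\lambda/v_B)^{q/2}$.

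Given these events and Lemma 2, the packet can fail attempt $B$ only if it collides on each of the first $\lceil q/2\rceil$ occasions when it is mobile in a calm frame. By Lemma 1 this has probability at most $50^{-q/2}$. Since $q=\Omega(\log^2n)$, w.h.p. all packets succeed by the end of the epoch.

There are at most $t=O(n)$ collisions up to slot $t$. By (2), the $O(w/\lambda)$ later frames contain $O(n)$ attempts in total. ∎

> **Result 1.** Without waiting, $O(n\log^*n)$ slots and $O(n)$ collisions can be achieved together.

## 4 Lower Bounding Contention

Schedules are independent, but the set of alive packets is not. Our first lemma counts schedules and subtracts those of successful packets. By convention, every packet makes attempt $0$ in slot $0$.

**Lemma 3.** *Fix $k\ge0$ and a function $f(S_k,S_{k+1},\dots)\in[0,\beta]$. Let $P$ be the set of packets that make attempt $k$. Let $Q\subseteq P$ be a set of successful packets, determined by the execution. Put*
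$$A=\sum_{P}E[f\mid S_k],\qquad G=\sum_QE[f\mid S_k,\dots,S_j],$$
*where $j$ is the packet's successful attempt, and each expectation is over fresh later counters. Except with probability $2e^{-z/\beta}$,*
$$\sum_{P\setminus Q}f\ \ge\ A/2-2G-2z.$$

*Proof.* When a packet makes attempt $k$, reveal all its later counters. They are independent of everything revealed so far, so Fact 1 gives $\sum_Pf\ge A/2-z$.

Separately, condition on the whole execution. The unused counters of successful packets are still independent and uniform, so Fact 1 gives $\sum_Qf\le2G+z$. ∎

Fix an integer $\lambda$, and call $\lambda$ consecutive slots a **$\lambda$-interval**. Cut the windows after index $k$ greedily into **segments**, which are minimal runs of total size at least $4\lambda$. Let segment $i$ consist of windows $k_{i-1}+1,\dots,k_i$, where $k_0=k$. Let $\Lambda_i$ be its total size, and put $\Delta_i=\Lambda_1+\dots+\Lambda_i$.

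The next lemma says that a steady stream of packets produces contention in every segment, provided that successes are rare.

**Lemma 4.** *Fix $k,i,t$, a rate $r>0$, and numbers $\theta_1,\dots,\theta_i\ge0$ with sum at most $r/200$. A **defect** is an event of either of the following kinds:*

- *a given $\lambda$-interval in $[t-\Delta_i,t)$ contains fewer than $r\lambda$ attempts $k$;*
- *for a given $m\le i$, a given interval of at most $\lambda$ slots in $[t-\Delta_i+\Delta_{m-1},t)$ contains more than $\theta_m\lambda$ successes.*

*Except with probability $2e^{-r\lambda/25}$, the alive packets in segment $i$ contribute at least $r/16-\xi$ to $\mu_t$. Here $\xi$ is a fixed nonnegative combination of indicators of defects, with coefficients summing to at most $r+6i$.*

*Proof.* Let $f$ equal $1/\Lambda_i$ if the schedule is in segment $i$ at slot $t$, and $0$ otherwise. Let $Q$ consist of the packets in $P$ that succeed before $t$. The contribution to $\mu_t$ is at least $\sum_{P\setminus Q}f$.

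*Bounding $A$.* Fix the counters after $k$, and let $V$ be the time spent in segment $i$. The values of $S_k$ that give $f>0$ form an interval of $V$ slots in $[t-\Delta_i,t)$. It contains $\lfloor V/\lambda\rfloor$ disjoint $\lambda$-intervals. Now average over the counters. Since $EV\ge\Lambda_i/2\ge2\lambda$, we obtain $A\ge r/4$, less defect terms with total coefficient at most $r$.

*Bounding $G$.* Consider a success in slot $s<t$ at an attempt $j\in[k_{m-1},k_m)$. It contributes only if $m\le i$ and $s\ge t-\Delta_i+\Delta_{m-1}$.

Let $Y=U_{k_m}+\dots+U_{k_{i-1}}$, with $Y=0$ if $m=i$. These counters are unused, and the law of $Y$ does not depend on $j$. The windows of segment $m$ other than the last total less than $4\lambda\le\Lambda_i$. Therefore $f>0$ requires
$$t-Y-2\Lambda_i\le s<t-Y.$$
For each $Y$, the eligible slots $s$ split into at most $3\Lambda_i/\lambda$ intervals of at most $\lambda$ slots. So these successes add at most $3\theta_m$ to $G$, plus defect terms with total coefficient at most $3$.

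Apply Lemma 3 with $z=r/100$, and note that $r/8-6r/200-r/50\ge r/16$. ∎

Next, put $\sigma_k=(w_1^2+\dots+w_k^2)^{1/2}$. The first $k$ windows cannot serve many more than $\sigma_k$ packets.

**Lemma 5.** *Let $C\ge20$ be a constant and $n=\lceil C\sigma_k\rceil$. Except with probability $e^{-\Omega(n)}$, at most $80\sigma_k/C$ packets succeed by slot $ES_k$, and moreover $\mathcal W\ge\lfloor L_k/2\rfloor$ and $\mathcal C=\Omega(n)$.*

*Proof.* Call slot $t$ crowded if at least $n/4$ alive packets are in windows of index at most $k$. Let $V_t$ be the sum of the current window sizes of these packets. Always $\sum_tV_t\le n\sigma_k^2$.

In a crowded slot, Cauchy–Schwarz gives $\mu_t\ge n^2/(16V_t)$. A success therefore has probability at most $2/\mu_t\le32V_t/n^2$. By Fact 1, crowded slots contain at most $80\sigma_k^2/n\le80\sigma_k/C\le n/5$ successes.

By symmetry and Fact 2, at least $0.49n$ schedules have $S_k\ge ES_k$. By induction, every slot up to $ES_k\ge L_k/2\ge\sigma_k/2$ is crowded. Each has contention at least $n/(4\sigma_k)\ge5$, so Facts 1 and 3 give $\Omega(n)$ collisions. ∎

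Finally, some packet runs through any sufficiently short list of windows.

**Lemma 6.** *Let $k\ge0$ be the largest index with $L_k\le n/4$. Let $h=k+B>k$, and suppose $w_j\le Rn$ for all $j<h$, where $R\ge1$. If $(80BR^2)^B\le n^{1/4}$, then w.h.p. some packet enters window $h$.*

*Proof.* Condition on the history through slot $\lfloor n/4\rfloor$, and suppose that no packet has yet entered window $h$. Every alive packet has made attempt $k$. Tag $\lceil\sqrt n\rceil$ alive packets and reveal their schedules.

Call a tagged packet fast if each of its remaining waits, up to attempt $h-1$, is at most $n/(4B)$. W.h.p. at least $\frac12\sqrt n\,(5BR)^{-B}$ packets are fast. All these attempts of a fast packet are scheduled by slot $n/2$.

Run until slot $n/2$, or until some packet enters window $h$. Throughout, at least $n/3$ untagged packets are alive. So each slot has an untagged transmission with conditional probability at least $1-e^{-1/(3R)}\ge1/(4R)$.

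Suppose that no packet enters window $h$. Let $m_i$ count the fast packets that collide at least $i$ more times. Two tagged transmissions in one slot collide with certainty, and Fact 1 handles slots with only one. Thus w.h.p. $m_{i+1}\ge m_i/(8R)-\ln^2n$ for all $i<B$. By induction,
$$m_B\ge\tfrac12\sqrt n\,(5BR)^{-B}(16R)^{-B}\ge\tfrac12n^{1/4}.$$
But a packet with $B$ more collisions has entered window $h$, a contradiction. ∎

## 5 Lower Bounds for BEB, STB and TSTB

We now prove Theorem 3.

**BEB.** Let $x=\lfloor\sqrt{\lg n}/4\rfloor$, and let $h$ be the first index with $w_h\ge2^xn$. Lemma 6 applies with $R=2^x$ and $B=x+O(1)$. With probability $1-o(1)$, the first packet to enter window $h$ draws a counter of at least $n2^{\sqrt{\lg n}/5}$.

**STB and TSTB.** Run $i$ has windows $2^i,2^{i-1},\dots$. It continues down to $4$ in STB, and stops after $\lg i\pm O(1)$ windows in TSTB. Let $J=\lfloor\frac1{10}\lg n\rfloor$ for STB and $J=\lfloor\frac12\lg\lg n\rfloor$ for TSTB. Put
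$$\lambda=\lfloor n^{1/4}\rfloor,\qquad \mu=6\ln J,\qquad \theta=\theta(\mu)=5J^{-3},\qquad r=100\ln J/J.$$
We show by induction that w.h.p. $\mu_t\ge\mu$ for all $t\le c'nJ/\ln J$, where $c'$ is a small constant. Facts 1 and 3 then give $\Omega(nJ/\log J)$ collisions.

First let $t\le\sqrt n$. The first window of size at least $4\sqrt n$ has a counter above $\sqrt n$ with probability at least $3/4$. So w.h.p. at least $n/2$ alive packets are in windows of size at most $8\sqrt n$, and $\mu_t\ge\sqrt n/16$.

Now let $t>\sqrt n$, with $2^{i-1}<t\le2^i$. Let $k$ index the window of size $2^{i-3}$ in run $i$. The next $J$ windows are each a segment, and their total size is below $2^{i-3}$.

Among the first $k$ windows, at most $d+1$ have size $2^{i-d}$. Hence all but a constant number of them total at most $2^{i-3}$. So with constant probability, the counters up to $k$, other than that of the window $2^i$, sum to at most $2^{i-2}$. It follows that $\Pr[S_k=s]=\Omega(2^{-i})$ for every $s\in(2^{i-2},2^i]$.

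By induction and Fact 3, each interval of at most $\lambda$ slots before $t$ has at most $\theta\lambda$ successes. Fix a $\lambda$-interval $I'\subseteq[t-\Delta_J,t)$. Apply Lemma 3 from index $0$, with $f=\mathbf 1[S_k\in I']$ and with $Q$ the packets that succeed before attempt $k$. Then
$$A=\Omega(n\lambda/2^i),\qquad G\le2\theta t\cdot\lambda/2^{i-3}\le16\theta\lambda.$$
Take $z=r\lambda$. For small $c'$, the interval $I'$ contains at least $r\lambda$ attempts $k$.

Since $J\theta\le r/200$, Lemma 4 applies to each of the $J$ segments with no defects. It gives $\mu_t\ge Jr/16\ge\mu$. We used polynomially many events, each failing with probability $e^{-n^{\Omega(1)}}$. ∎

> **Result 2.** Without waiting, the shrinking windows of STB keep the channel jammed for $\Omega(n\log n/\log\log n)$ slots.

## 6 A Lower Bound for Every Window Sequence

We prove both parts of Theorem 1 together. Let $\gamma=1/3$ in the **general case** (a), and $\gamma=1$ in the **wide case** (b). Suppose, for a contradiction, that $\Pr[\mathcal W>cn(\log^*n)^\gamma]<1/3$ for all large $n$.

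We choose three absolute constants in order: a large $C$, a small $\kappa$, and a small $c$. Let $N\to\infty$, and put
$$H=\log^*N,\qquad M=c(H+1)^\gamma,\qquad K=\kappa H.$$
Then $M\le K/100$, and in the general case also $7500M^3\le K$. Let $\lambda=\lceil\ln^{1/10}N\rceil$ in the general case and $\lambda=\lceil\ln^2N\rceil$ in the wide case.

All batch sizes used below lie in $[\sqrt N,N^2]$, where our supposition gives
$$\Pr[\mathcal W>Mn]<1/3.\tag{3}$$
We contradict (3) whenever a given window of size at least $3Mn$ is entered with probability $1-o(1)$. This is because the first packet to enter it draws a counter above $Mn$ with probability at least $1/2$.

Define $a_0=H^2$ and $a_{i+1}=2^{2^{a_i}}$, and let $\bar a=a_{\lfloor H/4\rfloor}$. Call a quantity **tame** if it is at most $(\log N)^{o(1)}$. Since $\log^*\bar a\le H/2+o(H)$, any fixed number of exponentiations of $\bar a$ gives a tame quantity.

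Call a probability **negligible** if it is at most $\exp(-\lambda^{1-o(1)})$. All such bounds below are uniform over slots. Only in the wide case do they allow a union bound over all slots.

### 6.1 A Burst and a Gap in the Window Sizes

Lemma 5, with constant $20$, and (3) give
$$L_k\le50M\sigma_k\quad\text{whenever }N/4\le L_k\le N^{3/2}.\tag{4}$$
For $x\le N^{5/4}$, let $j(x)$ be the first index of a window of size at least $x$. We claim that it exists and that
$$L_{j(x)-1}\le\max\{N/4,\ 2500M^2x\}.\tag{5}$$
Otherwise, take the first $k$ for which $L_k$ exceeds the right side. Then $L_k\le N^{3/2}$ and $\sigma_k^2\le xL_k$, contradicting (4).

**Lemma 7.** *There is an index $p$ with $N/4<L_p\le7500M^3N$ such that the first $\bar a$ segments after $p$ have total size at most $N/\ln^{1/6}N$.*

*Proof.* Use Lemma 6 with $n=N$, $h=j(3MN)$ and $R=3M$. By (3), its hypothesis must fail, so $B>\ln^{1/3}N$. By (5), the windows $k+2,\dots,h-1$ total at most $7500M^3N$.

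In this range, $\bar a$ segments contain $\bar a$ windows in the wide case, and at most $4\lambda\bar a$ in the general case. Both numbers are below $\ln^{1/8}N$. Cut the range into at least $\ln^{1/5}N$ groups of $\lceil\ln^{1/8}N\rceil$ consecutive windows. Let $p$ be the index just before the group of smallest total size. ∎

From now on, let
$$\sigma=\sigma_p,\qquad n=\lceil C\sigma\rceil,\qquad u=\lfloor\sigma/1000\rfloor,$$
and let the **horizon** $h$ be the first index with $L_h>Kn$. By (4), $L_p\le Mn$, and both $n/N$ and $N/n$ are tame.

The windows before $h$ total at most $Kn$. So for some $i<\lfloor H/4\rfloor$, those with size strictly between $n/a_{i+1}$ and $n/a_i$ total at most $5\kappa n$. Put $a=a_i$ and $b=a_{i+1}$.

Call a window before $h$ **long** if its size is at least $n/a$, **short** if it is at most $n/b$, and **medium** otherwise. We have the following properties.

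- There are at most $Ka\le a^2$ long windows.
- The medium windows total at most $u/1000$, by the choice of $\kappa$.
- Any sum of short counters has variance at most $Kn^2/b=o(u^2)$.

Finally, put $J=\lfloor\sqrt b\rfloor$, $\mu^*=b^{1/3}$ and $\theta^*=\theta(\mu^*)$. A slot is **jammed** if $\mu_t\ge\mu^*$.

### 6.2 Starting a Jam

We first find a stream of packets that early successes cannot interrupt.

**Lemma 8.** *There are a long window $g\le p$, an interval $I=(y,y+\ell]\subseteq[1,L_p]$ with $u/5\le\ell\le20u$, and numbers $r\in[2^{-a^2},2000]$ and $\nu\in[0,b]$ with these properties.*

*(i) The first $J$ segments after $g$ total at most $\ell/10$.*

*(ii) Each $\lambda$-interval in $I$ contains at least $r\lambda$ attempts $g$, except with negligible probability.*

*(iii) Each slot in $I$ has contention at least $\nu$, except with negligible probability.*

*(iv) $1000\,e^{-\nu/4}(1+80/r)\le r$.*

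*Proof.* Windows that are not long contribute at most $Kn^2/a=o(\sigma^2)$ to $\sigma^2$. So the long windows up to $p$ total at least $\sigma/2$. Let $k$ be the largest index such that the long windows in $[k,p]$ total at least $u$.

We record three observations. First, by Lemma 5, at most $80\sigma/C$ packets succeed by slot $ES_p$, except with negligible probability.

Second, $\operatorname{Var}S_j=(\sigma_j^2-j)/12$ and $p=o(\sigma^2)$. So if $j\le p$ and $\sigma_j^2\ge\sigma^2/2$, Fact 4 gives
$$\Pr[S_j=s]\ge\frac1{25\sigma}\quad\text{for all integers } s \text{ with }|s-ES_j|\le100u.\tag{6}$$

Third, for $g\le p$, the first $J$ segments after $g$ end no later than those after $p$. Each segment has size less than $4\lambda$ plus its last window. By Lemma 7 and $Jn/b=o(u)$, their total size is at most
$$(\text{total of the long windows in }(g,p])+u/1000+o(u).\tag{7}$$

**Case 1: $w_k\ge u$.** Take $g=k$, $\ell=20u$, $y+\ell=\lfloor ES_k\rfloor$, $r=2000$ and $\nu=0$. Then (iii) and (iv) are immediate, and (7) gives (i).

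For a $\lambda$-interval $I'\subseteq I$, apply Lemma 3 from index $0$, with $f=\mathbf 1[S_k\in I']$ and with $Q$ the packets that succeed before attempt $k$. Since (6) holds for $j=k$, we have $A\ge C\lambda/25$. Also $G\le(80\sigma/C)\lambda/w_k=O(\lambda/C)$. Taking $z=\lambda$ gives (ii) for large $C$.

**Case 2: $w_k<u$.** Now the long windows in $[k,p]$ total less than $2u$, and (6) holds for $j=k-1$.

Let $v\le u$ be the least size such that the long windows in $[k,p]$ of size at most $v$ total at least $u/100$. Call the long windows in $[k,p]$ of size at least $v$ **shifters**. Their total size $Z$ lies in $[0.99u,2u]$, and there are at most $2u/v$ of them. Let $g$ be the last shifter.

Let $\phi$ and $\phi'$ be the expected sums of the short counters in $[k,g]$ and $[k,p]$, respectively. Put
$$x=\lfloor ES_{k-1}\rfloor-u,\qquad y=x+\lceil\phi+u/5\rceil,\qquad\ell=\lceil u/5\rceil.$$
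Then $y+\ell\le ES_{k-1}+\phi\le ES_p$, and (7) gives (i).

*Background contention.* Let $v_0=v$ if $\phi'\le u$, and $v_0=n/b$ otherwise. Fix $t\in(x,y+\ell]$. We claim that a schedule is in a window of size at most $v_0$ at slot $t$ with probability at least an absolute constant $c_1\in(0,1)$.

Put $d_0=\max\{0,t-ES_{k-1}\}\le\phi'$. By (6), the offset $t-S_{k-1}$ takes each integer value within $50u$ of $d_0$ with probability at least $1/(25\sigma)$, independently of the later counters. So it suffices that, in expectation, $\Omega(u)$ of these offsets fall in windows of size at most $v_0$.

- If $\phi'\le u$, the windows in $[k,p]$ total less than $5u$, so all their offsets are available. Windows of size at most $v$ occupy at least $u/200$ offsets in expectation.
- If $\phi'>u$, then with probability $1-o(1)$ the short windows in $[k,p]$ occupy at least $\phi'-u/2$ offsets. The $i$th such offset lies in $[i,i+3u]$. So at least $u/2-1$ of them are within $50u$ of $d_0$.

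This proves the claim. For large $C$, Fact 2 and the first observation leave at least $c_1n/4$ alive packets in such windows. So, except with negligible probability, all slots in $(x,y+\ell]$ have contention at least
$$\nu:=\frac{c_1n}{4v_0}\ge\frac{c_1Cu}{v}.$$
This gives (iii). By Fact 3, these slots contain at most $\theta(\nu)(\phi+u)\le ue^{-\nu/3}$ successes. The last inequality holds because either $\phi\le u$ and $C$ is large, or $\phi\le Kn$ and $\nu=\Omega(b)$.

*The stream.* Let $I_0=(x,x+u/100]$. By (6), Fact 1 and the first observation, at least $u$ packets make attempt $k-1$ in $I_0$ when $C$ is large.

With probability at least $1/2$, the counters in $[k,g]$ other than the shifters sum to within $0.02u$ of $\phi$. Given this and $S_{k-1}\in I_0$, any particular value of $S_g$ in $I$ requires the shifter counters to have a particular sum
$$s\in[0.17u,\,0.43u]\subseteq[Z/12,\,Z/2].$$
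Their sum is at most $Z/12$ with probability at least $13^{-2u/v}\ge e^{-6u/v}$. By unimodality, it equals $s$ with probability at least $e^{-6u/v}/s\ge2e^{-6u/v}/u$.

Put $r=e^{-6u/v}/10$, which is at least $2^{-a^2}$ because $u/v\le a$. For a $\lambda$-interval $I'\subseteq I$, apply Lemma 3 from index $k-1$. Take $f=\mathbf 1[S_{k-1}\in I_0,\ S_g\in I']$, and let $Q$ be the packets in $P$ that succeed before attempt $g$. For large $C$,
$$A\ge10r\lambda,\qquad G\le ue^{-\nu/3}\lambda/v\le r\lambda.$$
Taking $z=r\lambda$ gives (ii). Property (iv) follows from $\nu\ge c_1Cu/v$ and $u/v\ge1$. ∎

**Lemma 9.** *Each slot in $(y+\ell/10,\,y+\ell]$ is jammed, except with negligible probability.*

*Proof.* Consider the segments after $g$, and put $\nu_i=\max\{\nu,ir/20\}$. Let $\zeta$ be a negligible bound on the failure probabilities in Lemma 8 and in the uses of Fact 3 and Lemma 4 below. We prove by induction on $i\le J$ that
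$$\Pr[\mu_t<\nu_i]\le\lambda^{2i}\zeta\quad\text{for each }t\in I\text{ with }t>y+\Delta_i.$$

The case $i=0$ is Lemma 8(iii). For the step, put $\theta_m=\theta(\nu_{m-1})$. By Lemma 8(iv),
$$\sum_m\theta_m\le5e^{-\nu/4}\sum_{m\ge0}e^{-mr/80}\le5e^{-\nu/4}(1+80/r)\le r/200.$$

Apply Lemma 4 at slot $t$ to each of the first $i$ segments. The intervals associated with $\theta_m$ lie after $y+\Delta_{m-1}$. So by induction, Fact 3 and Lemma 8(ii), each defect has probability at most $2\lambda^{2i-1}\zeta$.

By Markov's inequality, the error term of each segment satisfies $\xi\le r/80$, except with probability $160(1+6J/r)\lambda^{2i-1}\zeta$. Each segment then contributes at least $r/20$. Since $J$ and $1/r$ are tame, the total failure probability is at most $\lambda^{2i}\zeta$.

Finally, $\Delta_J\le\ell/10$, $Jr/20\ge\mu^*$, and $\lambda^{2J}\zeta$ is negligible. ∎

### 6.3 Reaching the Horizon

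For $g\le j<h$, let $\Psi(j)$ be the total size of the long windows in $(g,j]$. Let $\Phi(j)$ be the expected sum of the short counters in $(g,j]$, and put $\Phi=\Phi(h-1)$.

For $\alpha\in[0,1]$, call a schedule **$(\alpha,j)$-steered** if its long counters in $(g,j]$ sum to within $\ell/100$ of $\alpha\Psi(j)$, and its short counters there sum to within $\ell/100$ of $\Phi(j)$. Such a schedule has
$$|S_j-S_g-\Phi(j)-\alpha\Psi(j)|\le0.03\,\ell.\tag{8}$$

A long window of size $w$ has its counter within $\ell w/(100Kn)$ of $\alpha w$ with probability at least $1/a$. The short counters meet their condition with probability $1-o(1)$. Hence a schedule is $(\alpha,j)$-steered with probability at least $\varepsilon:=2^{-a^3}$, independently of $S_g$.

Note that $\varepsilon r\ge b^{-o(1)}$, while $\theta^*$ is smaller than every fixed power of $1/b$. Put
$$I^*=(y+\ell/5,\,y+\ell],\qquad t_1=y+\max\{\ell,\ \Phi+0.8\ell\}.$$

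**Lemma 10.** *With probability $1-o(1)$, every slot in $(y+\ell,t_1]$ is jammed and some packet enters window $h$.*

*Proof.* By Lemma 9 and Markov's inequality, at most $\theta^*n$ slots in $(y+\ell/10,y+\ell]$ are not jammed. By Fact 3, the jammed slots up to $2Kn$ contain at most $2\theta^*Kn$ successes. So with probability $1-o(1)$:

**(E1)** If $t\le2Kn$ and all slots in $(y+\ell,t)$ are jammed, then $(y+\ell/10,t)$ contains at most $3\theta^*Kn$ successes.

Next, tile $I$ with $\lambda$-intervals. By Lemma 8(ii) and Markov's inequality, at most a $1/1000$ fraction of the tiles have fewer than $r\lambda$ attempts $g$. Since $\lambda b^2=o(\ell)$, with probability $1-o(1)$:

**(E2)** Every subset of $I$ that has at least $\ell/20$ slots, and is a union of at most $b^2$ intervals, contains at least $r\ell/25$ attempts $g$.

We now use induction on $t\in(y+\ell,t_1]$. Apply Lemma 3 from index $g$, with $Q$ the packets in $P$ that succeed before $t$. Let $f$ indicate that $S_g\in I^*$ and that the schedule is in a short window at slot $t$.

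Fix $(0,h-1)$-steered counters. For $S_g\in(y+0.9\ell,y+\ell]$, the offset $t-S_g$ lies in $[1,\Phi-0.1\ell]$. It therefore falls in a window before $h$. The windows in $(g,h)$ that are not short occupy at most $0.02\ell$ offsets, in at most $Kb$ intervals. So (E2) gives $A\ge\varepsilon r\ell/25$.

By (E1), $G\le3\theta^*Kn=o(\varepsilon r\ell)$. Take $z=\varepsilon r\ell/1000$; the failure probability $\exp(-n^{1-o(1)})$ allows a union bound over $t$. At least $\varepsilon r\ell/100$ alive packets are then in short windows, so
$$\mu_t\ge\frac{\varepsilon r\ell}{100}\cdot\frac bn\ge\mu^*.$$

For the second claim, take $f=\mathbf 1[S_g\in I^*,\ S_{h-1}\le t_1]$, and let $Q$ be the packets in $P$ that succeed before attempt $h$. By (8), $f=1$ for every $(0,h-1)$-steered schedule with $S_g\in(y+0.2\ell,y+0.4\ell]$. The same bounds on $A$ and $G$ hold, so $P\setminus Q$ is nonempty. ∎

*Proof of Theorem 1(a).* We have $N/4<L_p\le Kn$ and $7500M^3\le K$. So (5) gives $j(3Mn)\le h$. By Lemma 10, window $j(3Mn)$ is entered with probability $1-o(1)$. This contradicts (3). ∎

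### 6.4 The Tight Bound for Wide Sequences

In the wide case, negligible probabilities are $n^{-\omega(1)}$. So Lemmas 8 and 9 hold for all intervals and slots at once. Also, every window after $g$ has size at least $4\lambda$ and is a segment by itself.

Call a maximal run of short and medium windows in $(g,h)$ **heavy** if it has at least $J$ windows. By Lemma 7, a heavy run exists. Let $q\ge g$ index the long window just before the last heavy run. Let $q'$ index the window just after that run.

**Lemma 11.** *With probability $1-o(1)$, all slots in $(y+\ell/10,t_2]$ are jammed, where $t_2=\max\{t_1,\ y+\Phi(q)+\Psi(q)+0.8\ell\}$.*

*Proof.* Lemmas 9 and 10 cover the slots up to $t_1$, so we may assume $q>g$. We use induction on $t\in(t_1,t_2]$. The $J$ windows after $q$ total at most $u/1000+Jn/b\le\ell/100$.

Let $I'\subseteq[t-\ell/100,t)$ be a $\lambda$-interval with last slot $s$. There is an $\alpha\in[0,1]$ with
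$$s-y-\Phi(q)-\alpha\Psi(q)\in[0.79\ell,\ 0.8\ell].$$
By (8), for $(\alpha,q)$-steered counters the translate $I'-(S_q-S_g)$ lies in $I^*$.

Apply Lemma 3 from index $g$, with $f=\mathbf 1[S_g\in I^*,\ S_q\in I']$ and with $Q$ the packets in $P$ that succeed before attempt $q$. By Lemma 8(ii), (E1) and $w_q\ge n/a$,
$$A\ge\varepsilon r\lambda,\qquad G\le3\theta^*Ka\lambda=o(\varepsilon r\lambda).$$
Taking $z=\varepsilon r\lambda/10$ shows that $I'$ contains at least $\varepsilon r\lambda/4$ attempts $q$.

By induction and Fact 3, each interval of at most $\lambda$ slots in $[t-\ell/100,t)$ has at most $\theta^*\lambda$ successes. Since $J\theta^*\le\varepsilon r/800$, Lemma 4 applies to the $J$ windows after $q$, with rate $\varepsilon r/4$ and no defects. Hence $\mu_t\ge J\varepsilon r/64\ge\mu^*$. ∎

*Proof of Theorem 1(b).* Some packet is alive in every jammed slot. So Lemma 11 and (3) give $\Phi\le Mn$ and $\Psi(q)\le Mn$, and therefore
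$$L_{q'-1}\le L_g+\Psi(q)+2\Phi+u/1000\le5Mn.$$
Lemma 10 and (3) give $w_h<3Mn$. Hence the windows in $[q',h)$ total at least $(K-8M)n$. In particular $q'<h$, so window $q'$ is long.

This range contains no heavy run, so it has at most $KaJ\le b$ windows. We show that some packet survives all of them while drawing large counters.

Let $t^*=\lfloor y+\Phi(q'-1)+\ell/2\rfloor\le t_1$ and $d=\lfloor n/(4a)\rfloor$. Apply Lemma 3 from index $g$, with $Q$ the packets in $P$ that succeed before $t^*$, and with
$$f=\mathbf 1[S_g\in I^*,\ \ t^*-d\le S_{q'-1}<t^*\le S_{q'}].$$
Counting $(0,q'-1)$-steered schedules with $U_{q'}>d$ gives $A\ge\varepsilon r(d-\lambda)/2$. Also $G\le3\theta^*Kn$. Take $z=n/b$. With probability $1-o(1)$, the set $Z_{q'}$ of packets alive at $t^*$ with $f=1$ has size at least $n/b$.

Condition on the history before $t^*$, which determines $Z_{q'}$. For $q'\le j<h$, let $Z_{j+1}$ consist of those members of $Z_j$ that have $U_j\ge w_j/4$ and share the value $S_j$ with another member of $Z_j$. By induction, every member of $Z_j$ makes attempt $j$.

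Condition also on the counters of index below $j$ of the packets in $Z_{q'}$. Suppose $|Z_j|\ge\delta n$, where $\delta\le1/b$ and $1/\delta$ is tame. Write $w=w_j$.

Sort the members of $Z_j$ by $S_{j-1}$ into at most $6Kn/w$ intervals of $\lfloor w/4\rfloor$ slots. Within each interval, form as many disjoint groups of size $m=\lfloor\delta w/(12K)\rfloor$ as possible. At least $\delta n/2$ packets lie in groups, and $m\to\infty$ because $w\ge4\lambda$.

Consider a group whose interval ends at slot $s$. Its members choose their next slots independently. Each slot in $(s+w/4,\,s+3w/4]$ has probability at least $1/w$ for each member. This holds for $j=q'$ as well, because $d\le w_{q'}/4$.

Each member therefore joins $Z_{j+1}$ with probability $\Omega(m/w)$, and $E|Z_{j+1}|=\Omega(\delta^2n/K)$. Changing one counter changes $|Z_{j+1}|$ by at most $2$. By Fact 2, w.h.p. $|Z_{j+1}|\ge\delta^3n$.

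Over at most $b$ windows, $1/\delta$ stays at most $b^{3^b}$, which is tame. So $Z_h$ is nonempty with probability $1-o(1)$, and then
$$\mathcal W\ge(K-8M)n/4>Mn.$$
This contradicts (3). ∎

> **Result 3.** Without waiting, no window sequence has linear makespan. Among wide sequences, the optimal order is $n\log^*n$.

## 7 Discussion

**Why only infinitely many $n$?** This restriction is necessary. When $10^5n$ is just below the size of an opening window, Section 3 shows that Staircase-Backoff finishes in $O(n)$ slots.

**How close is A3\* to WiFi?** It captures the immediate redraw. It omits the window cap, the retry limit, and timing effects around busy periods. In particular, it does not cover the variant in which only idle slots advance the counters. Our lower bounds also do not cover stations that sense the channel to choose their windows.

**Does this explain the experiments in [2]?** There, STB was about as slow as Log-Backoff, which has $\Theta(n\log n/\log\log n)$ collisions under A3. Theorem 3 gives STB a lower bound of the same order under A3\*. However, those experiments have $n\le150$, and asymptotic bounds cannot establish a cause at that scale.

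**What should a designer conclude?** The constants in Staircase-Backoff are too large for practical use. A station that remembers its counter can instead restore the wait. Our results show that changing the window sizes alone cannot reproduce the guarantee of STB.

## 8 Related Work

**Windowed backoff.** Bender et al. [3] analyzed batches under A3 and showed that the best monotone sequence has makespan $\Theta(n\log\log n/\log\log\log n)$. Zhou, Calvert and Young [15] revisited these analyses. The last step of Section 6.4, where the density of survivors is roughly squared in each window, is the standard argument from that setting. We know of no earlier bounds of the kind in Theorems 1–3 under A3\*.

**Costly collisions.** The cost model and the collision bounds under A3 are from [2]. Biswas, Chakraborty and Young [6] obtain cost $\tilde O(n\sqrt D)$ using ternary channel feedback, and Biswas and Young [7] study dynamic wakeup with costly collisions.

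**Self-sustaining contention.** The idea that failed packets sustain a jam underlies the instability results of Aldous [1] and of Goldberg and Lapinskas [12]. Comparison with a process in which no packet succeeds is also familiar from that work, which assumes an unending stream of arrivals.

Superlinear lower bounds without a global clock are due to De Marco and Stachowiak [9] and Cai et al. [8]. Their arguments maintain high contention by choosing wake-up times adversarially. In our setting all packets start together, and their own counters desynchronize them.

**Performance of 802.11.** The immediate redraw is standard in analyses of saturated networks, such as those of Bianchi [5] and Sun and Dai [14]. These concern steady-state throughput and delay.

## 9 Concluding Remarks and Open Questions

Removing the wait from windowed backoff makes linear makespan impossible, although $O(n\log^*n)$ slots and $O(n)$ collisions remain achievable together.

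Our bounds match only for wide sequences. For sequences that return infinitely often to very small windows, a gap remains between $(\log^*n)^{1/3}$ and $\log^*n$. The obstacle is that a jam sustained by such windows can end through a random fluctuation, so the proof of Lemma 11 does not apply. Can an algorithm exploit this? It would also be useful to know whether the barrier persists when stations choose their window sizes at random, or when only idle slots advance the counters.

## References

1. D. Aldous. Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels. *IEEE Trans. Inf. Theory* 33(2), 1987.
2. W. C. Anderton, T. Chakraborty, M. Young. Windowed backoff algorithms for WiFi: theory and performance under batched arrivals. arXiv:2011.04902.
3. M. A. Bender, M. Farach-Colton, S. He, B. C. Kuszmaul, C. E. Leiserson. Adversarial contention resolution for simple channels. *SPAA*, 2005.
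4. M. A. Bender, T. Kopelowitz, S. Pettie, M. Young. Contention resolution with log-logstar channel accesses. *STOC*, 2016.
5. G. Bianchi. Performance analysis of the IEEE 802.11 distributed coordination function. *IEEE J. Sel. Areas Commun.* 18(3), 2000.
6. U. Biswas, T. Chakraborty, M. Young. Softening the impact of collisions in contention resolution. arXiv:2408.11275.
7. U. Biswas, M. Young. Dynamic wakeup under costly collisions. arXiv:2609.35662.
8. Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, B. Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070.
9. G. De Marco, G. Stachowiak. Asynchronous shared channel. *PODC*, 2017.
10. D. Dubhashi, A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms.* Cambridge University Press, 2009.
11. M. Geréb-Graus, T. Tsantilas. Efficient optical communication in parallel computers. *SPAA*, 1992.
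12. L. A. Goldberg, J. Lapinskas. The instability of all backoff protocols. arXiv:2602.21315.
13. R. I. Greenberg, C. E. Leiserson. Randomized routing on fat-trees. *FOCS*, 1985.
14. X. Sun, L. Dai. Backoff design for IEEE 802.11 DCF networks: fundamental tradeoff and design criterion. *IEEE/ACM Trans. Netw.* 23(1), 2015.
15. Q. M. Zhou, A. Calvert, M. Young. Singletons for simpletons: revisiting windowed backoff using Chernoff bounds. arXiv:1908.10388.
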